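\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Viol}{\mathrm{Viol}}

\title{A Short Proof of the Model-Free PAC Bound\\ for MDPs with Peak Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a peak Constrained Markov Decision Process (PCMDP), an agent maximizes its total reward while $I$ constraints must hold almost surely at each of $H$ epochs. Bai, Aggarwal and Gattami state that Q-learning on a penalized reward finds an $(\epsilon,p)$-PAC policy from $O(I^2H^6SA\ell/\epsilon^2)$ episodes. Here $S$ and $A$ count the states and actions, $T$ counts the steps, and $\ell=\log(SAT/p)$. This paper gives a short, self-contained proof of that bound. It uses the inequalities of Hoeffding and Bernstein, and needs no Slater condition, no duality and no external regret theorem. We keep their assumptions, penalty, parameters, update rule and output policy, but replace their exploration bonus by a simpler one. A correction is unavoidable: with the bonus as printed, the stated bound fails on an MDP with one state.
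\end{abstract}

\section{Introduction}

A transmitter may not exceed its power limit in any time-slot, and a scheduler may not miss any hard deadline. Such requirements are called peak constraints. They are difficult to learn because an action that is permitted now may lead, with small probability, to a state in which nothing is permitted. A model-free learner has to avoid these actions without storing the transitions it has seen.

\citet{bai} proposed to subtract a penalty of weight $\eta$ for violations and to run optimistic Q-learning on the result. Their main theorem states that the uniform mixture of the policies played is probably approximately correct (PAC) after $K=O(I^2H^6SA\ell/\epsilon^2)$ episodes. The proof passes through a relaxed problem, Slater's condition, strong duality, a bound on the multipliers and a sensitivity lemma. It also imports the regret theorem for Q-learning with a Bernstein bonus from \citet{jin}.

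That proof has a gap. The weight is $\eta=2HI/\gamma$, where the Slater margin satisfies $\gamma\le\epsilon/(6HI)$, and the factor $1/\gamma$ is dropped in their Appendix A.1. With this factor restored, the argument gives a sample size of order $\epsilon^{-4}$.

\textbf{Contributions:} We prove the stated $\epsilon^{-2}$ bound, with an absolute constant and the same single logarithm, from three short lemmas (Theorem~\ref{thm:main}). The idea is that values larger than $H$ in magnitude arise in the penalized MDP only through penalties. The error in estimating them can therefore be charged to half of the penalty that the learner pays, and the other half bounds the violation. One inequality then gives both PAC conditions. Our only change to the algorithm is the bonus, and Proposition~\ref{prop:counter} shows that the theorem is false for the original one. The same inequality gives $\widetilde O(\sqrt T)$ regret and violation for the deterministic policies played (Theorem~\ref{thm:det}), a rate that \citet{bai} left open.

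\section{Related Work}

\textbf{Model-free Learning with Peak Constraints}: \citet{gattami} proved asymptotic convergence of Q-learning with a modified reward. The closest work is \citet{bai}, from which we take the problem and all of the algorithm except the bonus. Bounding the penalty through the fact that returns lie in $[0,H]$, as we do, also appears in their analysis of deterministic policies. We know of no other proof of their main theorem.

\textbf{Step-wise and Instantaneous Constraints}: \citet{xiong} and \citet{zuo} obtain square-root regret and violation by learning which actions are safe. They allow noisy costs and have a better dependence on $H$. Their algorithms are model-based, and their bounds contain terms of order $S^2A$. \citet{wei} treat linear MDPs, assuming that every state has a safe action. These results do not imply the theorem proved here.

\textbf{Regret Bounds for Q-learning}: The learning rate, the induction for optimism and the recursion with factor $1+1/H$ are due to \citet{jin}. Eq.~\eqref{eq:identity} below is a finite form of their identity for the sum of the learning weights. We prove what we use, and do not need their variance estimates.

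\textbf{Small-loss Bounds}: Bounding a second moment by the range times the mean, and absorbing the result, is the standard device behind small-loss bounds; see \citet{wang} for such bounds in reinforcement learning. Dividing by the square root of a running total follows \citet{auer}. The martingale step is the argument for Freedman's inequality in \citet{beygelzimer}.

\section{Problem Formulation and Assumption}

The MDP has $S$ states, $A\ge2$ actions, $H$ epochs per episode, a fixed initial state $s_1$ and unknown transition kernels $\mathbb P_h$. The reward $r(s,a)$ and the constraint values $f_1(s,a),\dots,f_I(s,a)$ are deterministic, and are revealed when $(s,a)$ is played. Write $x_+=\max\{x,0\}$. The value and the violation of a policy $\pi$ are
\[
V^\pi=\E_\pi\sum_{h=1}^H r(s_h,a_h),\qquad
\Viol(\pi)=\E_\pi\sum_{h=1}^H\sum_{i=1}^I\big(-f_i(s_h,a_h)\big)_+ .
\]
The assumptions and the goal are those of \citet{bai}.

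\begin{assumption}
For all $s,a,i$, we have $0\le r(s,a)\le1$ and $|f_i(s,a)|\le1$.
\end{assumption}

\begin{assumption}[Feasibility]
Some policy $\pi$ has $\Viol(\pi)=0$.
\end{assumption}

\begin{definition}[$(\epsilon,p)$-PAC policy]
Let $V^*=\sup\{V^\pi:\Viol(\pi)=0\}$. A learned policy $\bar\pi$ is $(\epsilon,p)$-PAC if, with probability at least $1-p$, both $V^*-V^{\bar\pi}\le\epsilon$ and $\Viol(\bar\pi)\le\epsilon$.
\end{definition}

\section{Proposed Algorithm}

Given a tolerance $\xi\ge0$ and a weight $\eta\ge1$, the modified reward of \citet{bai} is
\[
R=r-c,\qquad c(s,a)=\frac\eta I\sum_{i=1}^I\big(-f_i(s,a)-\xi\big)_+\in[0,\eta].
\]
Let $C^\pi=\E_\pi\sum_h c(s_h,a_h)$ be the expected penalty of $\pi$. For a run of $K$ episodes, put
\[
T=KH,\qquad \iota=\log\frac{4SAT}p,\qquad B=\eta H,\qquad L=HB\iota,\qquad \alpha_t=\frac{H+1}{H+t}.
\]
Since $A\ge2$, we have $1\le\iota\le3\ell$, where $\ell=\log(SAT/p)$. Let $Q_h^*$ and $W_h^*$ be the optimal action values and state values of the unconstrained MDP with reward $R$. They lie in $[-B,H]$ and satisfy
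\[
Q_h^*=R+\mathbb P_hW_{h+1}^*,\qquad W_h^*(s)=\max_aQ_h^*(s,a),\qquad W_{H+1}^*=0.
\]

\begin{algorithm}[ht]
\caption{Penalized Q-Learning}\label{alg}
\begin{algorithmic}[1]
\State Set $Q_h\equiv B$, $W_h\equiv B$, $N_h\equiv0$, $D_h\equiv0$ for $h\le H$, and $W_{H+1}\equiv0$
\For{$k=1,\dots,K$}
\For{$h=1,\dots,H$}
\State Play $a_h\in\arg\max_aQ_h(s_h,a)$, breaking ties by a fixed rule; see $R(s_h,a_h)$ and $s_{h+1}$
\State $N_h(s_h,a_h)\gets N_h(s_h,a_h)+1$;\quad $t\gets N_h(s_h,a_h)$
\State $x\gets(-W_{h+1}(s_{h+1}))_+$;\quad $D_h(s_h,a_h)\gets D_h(s_h,a_h)+x$
\State $b\gets\sqrt{H^3\iota/t}+2x\sqrt{L/D_h(s_h,a_h)}$\quad(the second term is $0$ if $x=0$)
\State $Q_h(s_h,a_h)\gets(1-\alpha_t)Q_h(s_h,a_h)+\alpha_t[R(s_h,a_h)+W_{h+1}(s_{h+1})+b]$
\State $W_h(s_h)\gets\min\{B,\max_aQ_h(s_h,a)\}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} differs from the original only in lines 6 and 7, and it stores $O(SAH)$ numbers. The first term in line 7 is the usual Hoeffding bonus, not multiplied by $\eta$. The second is paid only when the next state has a negative estimated value.

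Let $\pi^k$ be the greedy policy at the start of episode $k$. The episode follows $\pi^k$, because $Q_h$ changes only after $a_h$ is chosen. The output $\bar\pi$ draws $k$ uniformly from $\{1,\dots,K\}$ and follows $\pi^k$ for the whole episode. Its value, penalty and violation are the averages of those of the $\pi^k$.

\section{PAC Analysis}

We first show that the tables are optimistic. We then sum the updates along the observed trajectories, and finally pass from the trajectories to their expectations.

When a triple $(h,s,a)$ is fixed, we omit it from the notation. We write $w_j$ for the value $W_{h+1}(s_{h+1})$ read at its $j$-th visit, $x_j,D_j,b_j$ for the results of lines 6 and 7, and $y_j=R+w_j+b_j$ for the target. Let $q_t$ be its Q-value after $t$ visits. Since $\alpha_1=1$, for $t\ge1$ we have
\[
q_t=\sum_{j=1}^t\alpha_t^jy_j,\qquad \alpha_t^j=\alpha_j\prod_{i=j+1}^t(1-\alpha_i).
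\]
The weights sum to one. As $\alpha_t^{j+1}/\alpha_t^j=(H+j)/j\ge1$, each is at most $\alpha_t\le2H/t$.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-3p/4$, we have $Q_h\ge Q_h^*$ and $W_h\ge W_h^*$ for all $h$ throughout the run.
\end{lemma}

\begin{proof}
For each triple, draw $K$ independent successors $s_1',\dots,s_K'$ from $\mathbb P_h(\cdot|s,a)$ in advance, and use $s_j'$ at its $j$-th visit. This does not change the law of the run. Put
\[
Z_j=W_{h+1}^*(s_j'),\qquad X_j=(-Z_j)_+,\qquad \mu=\E X_1,\qquad m_t=\big(\sqrt\mu+\sqrt{L/t}\big)^2 .
\]
Here $(Z_j)_+\in[0,H]$ and $X_j\in[0,B]$. By the inequalities of Hoeffding and Bernstein (Lemma~\ref{lem:conc}), each of
\begin{equation}\label{eq:good}
\sum_{j\le t}\alpha_t^j(Z_j)_+\ge\E(Z_1)_+-\sqrt{H^3\iota/t},\qquad
\sum_{j\le t}\alpha_t^jX_j\le m_t,\qquad
\frac1t\sum_{j\le t}X_j\le m_t
\end{equation}
fails with probability at most $e^{-\iota}$. With probability at least $1-3p/4$, all three hold for every triple and every $t\le K$.

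On this event we argue by induction over the updates. The claim holds initially. Consider the $t$-th update of a triple. For $j\le t$, the induction hypothesis gives $w_j\ge Z_j$, so $x_j\le X_j$ and $D_j\le tm_t$. Let $\rho=\big(1-2\sqrt{L/(tm_t)}\big)_+$. Since $w_j=(w_j)_+-x_j$,
\[
w_j+b_j\ge(Z_j)_++\sqrt{H^3\iota/t}-\rho X_j .
\]
Also $\rho m_t=\big(m_t-2\sqrt{m_tL/t}\big)_+=(\mu-L/t)_+\le\mu$. Averaging with the weights $\alpha_t^j$ and using Eq.~\eqref{eq:good} gives
\[
q_t\ge R+\E(Z_1)_+-\mu=R+\E Z_1=Q_h^*(s,a).
\]
Line 9 then preserves $W_h\ge W_h^*$, because $W_h^*\le B$.
\end{proof}

Let $\lambda=1+1/H$, so that $\lambda^H\le3$. From the trajectory $(s_h^k,a_h^k)_{h\le H}$ of episode $k$, define $R_h^k=R(s_h^k,a_h^k)$, $U_h^k=Q_h^*(s_h^k,a_h^k)$ and
\[
G_k=\frac1H\sum_{h=1}^H(-U_h^k)_+,\qquad
Y_k=\sum_{h=1}^H\Big(\lambda^hR_h^k-\frac{\lambda^{h-1}}HU_h^k\Big)+\frac{G_k}4 .
\]
The next lemma compares the optimal value with the $Y_k$, and uses no further probability.

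\begin{lemma}[Summing the updates]\label{lem:sum}
On the event of Lemma~\ref{lem:opt},
\[
KW_1^*(s_1)\le\sum_{k=1}^KY_k+6\sqrt{H^5SAK\iota}+150BH^3SA\iota .
\]
\end{lemma}

\begin{proof}
Fix a triple that is visited $n$ times. Line 8 reads $Hq_t+tq_t-(t-1)q_{t-1}=(H+1)y_t$, which telescopes to
\begin{equation}\label{eq:identity}
\sum_{t=1}^nq_t=\lambda\sum_{t=1}^ny_t-\frac nHq_n .
\end{equation}
Since $q_0=B$ and $q_n\ge Q^*\ge-B$, it follows that $\sum_{t=1}^nq_{t-1}\le2B+\sum_{t=1}^n(\lambda y_t-Q^*/H)$.

Let $W_h^k$ be the table at the start of episode $k$, let $b_h^k$ be the bonus at its epoch $h$, and put $M_h=\sum_kW_h^k(s_h^k)$. The action is greedy, so $W_h^k(s_h^k)$ is at most the Q-value of the pair played, before its update. Summing the last inequality over $(s,a)$ therefore gives
\[
M_h\le2BSA+\lambda M_{h+1}+\sum_k\big(\lambda R_h^k+\lambda b_h^k-U_h^k/H\big).
\]
Multiply by $\lambda^{h-1}$ and sum over $h$. As $M_{H+1}=0$ and $M_1\ge KW_1^*(s_1)$,
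\begin{equation}\label{eq:unrolled}
KW_1^*(s_1)\le6BSAH+\sum_k(Y_k-G_k/4)+3\sum_{k,h}b_h^k .
\end{equation}

It remains to add up the bonuses. Since $x_j/\sqrt{D_j}\le2(\sqrt{D_j}-\sqrt{D_{j-1}})$ for $x_j>0$, the bonuses of one triple total at most $2\sqrt{H^3\iota n}+4\sqrt{LD_n}$. Over the $SAH$ triples, the counts $n$ add up to $KH$. The totals $D_n$ add up to at most $H\sum_kG_k$, because optimism gives $W_h^k(s_h^k)\ge U_h^k$. By the Cauchy--Schwarz and AM--GM inequalities,
\begin{align*}
3\sum_{k,h}b_h^k&\le6\sqrt{H^5SAK\iota}+12\Big(LSAH^2\sum_kG_k\Big)^{1/2}\\
&\le6\sqrt{H^5SAK\iota}+144LSAH^2+\frac14\sum_kG_k .
\end{align*}
Substitute this into Eq.~\eqref{eq:unrolled} and recall that $L=HB\iota$.
\end{proof}

The last lemma shows that half of the penalty covers both the term $G_k/4$ and the large fluctuations of $Y_k$.

\begin{lemma}[Passing to expectations]\label{lem:mart}
With probability at least $1-p/4$,
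\[
\sum_{k=1}^KY_k\le\sum_{k=1}^K\Big(V^{\pi^k}-\frac12C^{\pi^k}+\frac H{8\eta}\Big)+256B\iota .
\]
\end{lemma}

\begin{proof}
Let $\E_k$ be the expectation given the first $k-1$ episodes. The penalty $P_k=\sum_hc(s_h^k,a_h^k)$ satisfies $\E_kP_k=C^{\pi^k}$. By the optimality of $Q^*$,
\[
U_h^k\ge\E_k\Big[\sum_{j\ge h}R_j^k\,\Big|\,s_h^k,a_h^k\Big]\ge-\E_k[P_k\mid s_h^k,a_h^k].
\]
Hence $\E_kG_k\le C^{\pi^k}$. The first inequality, with $\sum_{h\le j}\lambda^{h-1}/H=\lambda^j-1$, also gives
\[
\E_kY_k\le\sum_j\big(\lambda^j-(\lambda^j-1)\big)\E_kR_j^k+\tfrac14C^{\pi^k}=V^{\pi^k}-\tfrac34C^{\pi^k}.
\]
Next, $P_k,G_k\in[0,B]$ and $-3(H+P_k)\le Y_k\le3H+4G_k$. Thus $|Y_k|\le4(H+\max\{P_k,G_k\})\le8B$, and
\[
\E_kY_k^2\le32\,\E_k[H^2+BP_k+BG_k]\le32H^2+64BC^{\pi^k}.
\]
Take $\theta=1/(256B)$, and let $v_k=V^{\pi^k}-\frac12C^{\pi^k}+\frac H{8\eta}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_ke^{\theta Y_k}\le\exp(\theta\E_kY_k+\theta^2\E_kY_k^2)\le e^{\theta v_k}.
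\]
So $\E\exp(\theta\sum_k(Y_k-v_k))\le1$. By Markov's inequality, $\sum_k(Y_k-v_k)>\iota/\theta$ has probability at most $e^{-\iota}\le p/4$.
\end{proof}

Together, the three lemmas say that with probability at least $1-p$,
\begin{equation}\label{eq:key}
W_1^*(s_1)-V^{\bar\pi}+\frac12C^{\bar\pi}\le\delta:=6\sqrt{\frac{H^5SA\iota}K}+406\,\frac{\eta H^4SA\iota}K+\frac H{8\eta}.
\end{equation}
Here $\eta$ multiplies $1/K$ and not $1/\sqrt K$. This is why a weight of order $1/\epsilon$ is compatible with a sample size of order $1/\epsilon^2$.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$, $\epsilon>0$ and $H\ge1$. Run Algorithm~\ref{alg} with $\xi=\frac\epsilon{6HI}$ and $\eta=\frac{2HI}\gamma$, for any $\gamma\in[\xi/2,\xi]$. If
\[
K\ge10^5\,\frac{I^2H^6SA\ell}{\epsilon^2},\qquad \ell=\log\frac{SAT}p,
\]
then $\bar\pi$ is an $(\epsilon,p)$-PAC policy.
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} substitutes the parameters into Eq.~\eqref{eq:key}.
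\end{proof}

\begin{remark}
In \citet{bai}, the learner chooses $\gamma\le\xi$, and the energy harvesting experiment takes $\gamma=\xi/2$. Our proof also covers smaller $\gamma$, with $K$ multiplied by $\xi/\gamma$. It does not need the condition $K\ge H^5S^2A^2\ell^3$ of the regret bound that they import.
\end{remark}

A different choice of parameters controls the deterministic policies that are actually played.

\begin{theorem}\label{thm:det}
Let $K\ge H^3SA\iota$, $\xi=0$ and $\eta=\sqrt{K/(H^3SA\iota)}$. With probability at least $1-p$,
\[
\sum_{k=1}^K(V^*-V^{\pi^k})\le O\big(\sqrt{H^4SAT\ell}\big),\qquad
\sum_{k=1}^K\Viol(\pi^k)\le O\big(I\sqrt{H^4SAT\ell}\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

\section{A Counterexample for the Original Bonus}

The original bonus grows with $\eta$ even when no constraint can be violated, so it explores for too long. Take one state, two actions, $H=2$, $I=1$ and $f_1\equiv0$. Action $1$ has reward $8\epsilon$, and action $2$ has reward $0$.

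At the last epoch the next value is zero, so the empirical moments in Algorithm~1 of \citet{bai} vanish. Its lines 9--11 then give $Q_2(a)=r(a)+\beta(t)/2$ after $t\ge1$ visits, where
\[
\beta(t)=\min\Big\{c_1\big(\sqrt{4\eta\ell/t}+16\eta\ell/t\big),\ c_2\eta\sqrt{8\ell/t}\Big\}
\]
and $c_1,c_2>0$ are the constants of that algorithm. An untried action has $Q_2(a)=2\eta$. Every admissible $\gamma\le\xi=\epsilon/12$ gives $\eta\ge48/\epsilon$.

\begin{proposition}\label{prop:counter}
There is $\kappa\in(0,1/10)$, depending only on $c_1$ and $c_2$, with the following property. If $\epsilon\le\kappa$ and $\ell/\epsilon^2\le K\le\kappa\ell/\epsilon^3$, then the output of the original algorithm on this instance always has $V^*-V^{\bar\pi}>\epsilon$.
\end{proposition}

\begin{proof}
Let $\beta_*=\beta(K/5)$. For small enough $\kappa$, the bounds on $K$ give $K\ge5$ and
\[
40\epsilon<\min\{c_1,c_2\}\,\epsilon\sqrt{48/\kappa}\le\beta_*\le\sqrt{40}\,c_2\eta\epsilon\le\eta .
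\]
Suppose that action $2$ is played at epoch $2$ fewer than $K/5$ times. Then $Q_2(2)\ge\beta_*/2$ throughout the run. Just before its last play at epoch $2$, action $1$ has been tried there at least $4K/5-1\ge3K/5$ times. Since $\sqrt t\,\beta(t)$ is nonincreasing, at that moment
\[
Q_2(1)\le8\epsilon+\frac{\beta_*}{2\sqrt3}<\frac{\beta_*}2\le Q_2(2).
\]
This contradicts the greedy rule. So action $2$ is played at least $K/5$ times, and $V^*-V^{\bar\pi}\ge8\epsilon/5$.
\end{proof}

Letting $\epsilon\to0$ shows that no absolute constant makes Theorem~\ref{thm:main} true for the original bonus.

\section{Conclusion}

Penalized Q-learning attains the sample size stated by \citet{bai} once its bonus is corrected. The proof consists of an optimism lemma, a telescoping sum and one exponential moment bound. We have not tried to optimize the constants or the power of $H$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

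\subsection{Bounding the Regret and the Constraint Violations}

Let $\xi\ge0$ and $\eta\ge1$, and suppose that Eq.~\eqref{eq:key} holds. A feasible policy pays no penalty, so $W_1^*(s_1)\ge V^*\ge0$. Since $C^{\bar\pi}\ge0$ and $V^{\bar\pi}\le H$, Eq.~\eqref{eq:key} gives $V^*-V^{\bar\pi}\le\delta$ and $C^{\bar\pi}\le2(H+\delta)$. Also $\sum_i(-f_i)_+\le I\xi+Ic/\eta$ at every state and action. Therefore
\begin{equation}\label{eq:both}
V^*-V^{\bar\pi}\le\delta,\qquad \Viol(\bar\pi)\le HI\xi+\frac{2I(H+\delta)}\eta .
\end{equation}

\subsection{$\epsilon$-Optimal Policy}

If $\epsilon\ge HI$, every policy meets both PAC conditions. Otherwise $1\le12H^2I^2/\epsilon\le\eta\le24H^2I^2/\epsilon$. Using $\iota\le3\ell$ and the bound on $K$,
\[
\delta\le\Big(6\sqrt{\frac3{10^5}}+\frac{406\cdot24\cdot3}{10^5}+\frac1{96}\Big)\epsilon<\epsilon .
\]
Hence $H+\delta\le2HI$, and Eq.~\eqref{eq:both} gives $V^*-V^{\bar\pi}\le\epsilon$ and $\Viol(\bar\pi)\le\epsilon/6+\epsilon/(3H)\le\epsilon$. \qed

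\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Here $\eta\ge1$ and $\delta=(6+406+\frac18)H/\eta\le413H$. Multiply Eq.~\eqref{eq:both} by $K$, and use $KH/\eta=\sqrt{H^4SAT\iota}$. \qed

\section{Supporting Lemma from Probability}

We use two classical facts \citep[Theorems 2.8 and 2.10]{blm}. Let $F$ be a sum of independent variables $F_j\in[0,u_j]$. Let $u\ge\max_ju_j$ and $v\ge\sum_j\E F_j^2$. Then each of the following holds with probability at least $1-e^{-\iota}$:
\[
F\ge\E F-\Big(\frac\iota2\sum_ju_j^2\Big)^{1/2}\quad\text{(Hoeffding)},\qquad
F\le\E F+\sqrt{2v\iota}+\frac{u\iota}3\quad\text{(Bernstein)}.
\]

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_t\in[0,M]$ be independent with mean $\mu$. Let $\omega_1,\dots,\omega_t\in[0,2H/t]$ be fixed weights that sum to one. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_j\omega_jX_j\ge\mu-M\sqrt{H\iota/t},\qquad
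\sum_j\omega_jX_j\le\big(\sqrt\mu+\sqrt{HM\iota/t}\big)^2 .
\]
\end{lemma}

\begin{proof}
The first bound is Hoeffding's inequality with $\sum_j\omega_j^2\le2H/t$. The second is Bernstein's with $u=2HM/t$ and $v=u\mu$, since $\mu+\sqrt{2u\mu\iota}+u\iota/3\le(\sqrt\mu+\sqrt{u\iota/2})^2$.
\end{proof}

\end{document}
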